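\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}

\title{Model Identifiability for Interval Censored Bivariate Competing Risks Data: Sharp Generic Thresholds for the Number of Inspections under Gamma Frailty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} Ghosh, Dewanji and Das studied the identifiability of four Gamma frailty models for pairs with $L$ competing risks and non-parametric baseline hazards, and proposed using them for interval censored and current status data. We determine how far identifiability extends when each individual is inspected at $K$ fixed times. The causes are recorded, there are no covariates, and the hazards are continuous and positive. One inspection identifies the shared Gamma frailty distribution, and two identify the correlated one. For the two cause-specific frailties with $L\ge2$, we construct an open set of non-identifiable models for every $K$. If one asks only for generic identifiability of the frailty parameters up to a permutation of the causes, the least sufficient $K$ is exactly $2L-1$ for the shared cause-specific frailty and exactly $2L$ for the correlated cause-specific frailty. When $K\le2L-2$, on an open dense set of these models, every sufficiently small change of the frailty parameters can be offset exactly by a change of the hazards. The same happens for current status data with a common monitoring time that takes finitely many values.

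\section{Introduction}

Paired failure times, such as the ages at hearing loss in two ears, are often observed only through scheduled examinations. One learns the interval in which each failure occurred and its cause. The baseline hazards between examinations cannot be recovered from such data. The frailty parameters are finite in number, however, and one may hope that a few examinations determine them.

Most of the identifiability theory uses exact failure times. See Yashin et al.\ (1995) and Iachine (2004) for correlated frailty with one cause, and Abbring and van den Berg (2003) for competing risks with repeated spells. Hens et al.\ (2009) studied shared and correlated Gamma frailty for bivariate current status data with one cause. Maathuis and Hudgens (2011) treated competing risks with discrete observation times and no frailty.

Ghosh et al.\ (2024a) considered non-parametric cause-specific hazards with (I) shared, (II) correlated, (III) shared cause-specific and (IV) correlated cause-specific Gamma frailty. They state that the joint sub-distribution functions identify all four models. They conclude that the models can be used for interval censored and current status data, and give no condition on the inspection times. Ghosh et al.\ (2024b) treat current status data with parametric hazards. We know of no earlier result on the number of inspections that the cause-specific models need.

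In this work, we find that number. For $L\ge2$ causes the results are as follows.
\begin{center}
\begin{tabular}{lcl}
\hline
Gamma frailty & Least $K$ & Frailty parameters are then identified\\
\hline
(I) shared & $1$ & always\\
(II) correlated & $2$ & always\\
(III) shared cause-specific & $2L-1$ & generically, up to the order of the causes\\
(IV) correlated cause-specific & $2L$ & generically, up to the order of the causes\\
\hline
\end{tabular}
\end{center}
The first two rows are elementary and serve for comparison. The last two are the main results. We also show that neither of their qualifications can be removed for any finite $K$.

The thresholds are larger than a first count suggests. The observed table has $(KL+1)^2-1$ free probabilities, while model (III) has $L$ variances and $2KL$ cumulative hazard values at the inspections. By this count one inspection should suffice. But the cause of a failure also depends on the order in which the hazards accumulate between inspections. We prove that, generically, this freedom absorbs every small change in the cause frequencies. Only the $K^2+2K$ all-cause survival probabilities then restrict the parameters locally. Comparing this number with $2KL+L$ and $2KL+3L$ gives the thresholds. Most of the work is to show that this second count is exact, and that at the threshold there are generically no distant solutions other than permutations.

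Several tools come from other subjects. The perturbation in Section 3 resembles the construction of non-singular controls (Sontag, 1992). The rank computed in Section 6 is the dimension of a Hadamard power of a linear space, a topic studied by Bernstein (2022) and Antolini et al.\ (2025). Its case $L=2$ is the rigidity of the graph $K_{3,3}$ (Bolker and Roth, 1980). Proving uniqueness by comparing tangent spaces follows Chiantini and Ciliberto (2002), and the finiteness of critical points used there is familiar from Orlik and Terao (1995). We prove the versions that we need.

Section 2 describes the models and the notions of identifiability. Section 3 constructs non-identifiable models for every $K$. Sections 4 to 7 treat the four frailties in turn, and Section 8 has some concluding remarks.

\section{Modeling}

Let $T_k$ and $J_k\in\{1,\dots,L\}$ be the failure time and cause for individual $k=1,2$. Given the frailty vectors $\eps^{(1)},\eps^{(2)}$, the individuals are independent with cause-specific hazards $\eps^{(k)}_jh^{(k)}_j(t)$. Write $H^{(k)}_j(t)=\int_0^th^{(k)}_j(u)\,du$.

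In model (IV),
$$\eps^{(k)}_j=(Y_{0j}+Y_{kj})/\mu_{kj},\qquad 0<\kappa_j<\min(\mu_{1j},\mu_{2j}),$$
where all the $Y$'s are independent Gamma variables with rate one, $Y_{0j}$ has shape $\kappa_j$, and $Y_{kj}$ has shape $\mu_{kj}-\kappa_j$. The variances are $\sigma_{kj}^2=1/\mu_{kj}$ and the correlations are $\rho_j=\kappa_j/\sqrt{\mu_{1j}\mu_{2j}}$. The parameter of cause $j$ is $\theta_j=(\kappa_j,\mu_{1j},\mu_{2j})$. In model (III), $\eps^{(1)}_j=\eps^{(2)}_j=Y_{0j}/\kappa_j$. There $\theta_j=\kappa_j$, and we put $\mu_{1j}=\mu_{2j}=\kappa_j$. In models (I) and (II), a single pair of frailties, built as in (III) and (IV) respectively, multiplies the hazards of all causes. In each model, $\theta\in\Theta$ denotes the vector of frailty parameters.

The inspection times are $t_1<\dots<t_K$, and $t_0=0<t_1$. Different schedules of length $K$ for the two individuals reduce to this case by a change of time scale. Let $\HH$ be the set of all $h=(h^{(k)}_j)$ that are continuous and positive on $[0,t_K]$, with the uniform norm.

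The outcome for one individual is either $(i,j)$, meaning failure from cause $j$ in $(t_{i-1},t_i]$, or $\infty$, meaning survival beyond $t_K$. Let $\mathcal A$ be the set of outcomes. Their conditional probabilities are
\begin{equation}\label{cells}
p^{(k)}_{ij}(\eps)=\int_{t_{i-1}}^{t_i}\eps_jh^{(k)}_j(t)e^{-\eps\cdot H^{(k)}(t)}dt,\qquad p^{(k)}_\infty(\eps)=e^{-\eps\cdot H^{(k)}(t_K)}.
\end{equation}
The law of the data is the table
$$P(\theta,h)=\Big(\E\big[p^{(1)}_a(\eps^{(1)})\,p^{(2)}_b(\eps^{(2)})\big]\Big)_{a,b\in\mathcal A}.$$
It is continuously differentiable on $\Theta\times\HH$, because the frailty Laplace transform is smooth in $\theta$ and in its arguments on the closed orthant.

The \emph{aggregate} of an $\mathcal A\times\mathcal A$ array is obtained by summing over the causes of both individuals. The aggregate of $P$ is equivalent to the numbers $S_{il}=\Pr(T_1>t_i,T_2>t_l)$, $0\le i,l\le K$. For models (III) and (IV), put
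$$x_{ji}=H^{(1)}_j(t_i)/\mu_{1j},\qquad y_{jl}=H^{(2)}_j(t_l)/\mu_{2j},$$
so that $x_{j0}=y_{j0}=0$. The remaining \emph{grid values} $z=(x,y)$ range over the open convex set $Z\subset\R^{2KL}$ on which each $x_j$ and each $y_j$ is positive and strictly increasing. The map $(\theta,h)\mapsto(\theta,z)$ is continuous, open and onto. The Gamma Laplace transform gives
\begin{equation}\label{psi}
-\log S_{il}=\sum_{j=1}^L\Big[\kappa_j\log(1+x_{ji}+y_{jl})+(\mu_{1j}-\kappa_j)\log(1+x_{ji})+(\mu_{2j}-\kappa_j)\log(1+y_{jl})\Big].
\end{equation}
Let $\Psi(\theta,z)\in\R^N$, $N=K^2+2K$, collect these numbers for $(i,l)\ne(0,0)$. With $\xi_{ji}=x_{ji}/(1+x_{ji})$ and $\eta_{jl}=y_{jl}/(1+y_{jl})$, an equivalent form is
\begin{gather}
\log S_{i0}=\sum_j\mu_{1j}\log(1-\xi_{ji}),\qquad \log S_{0l}=\sum_j\mu_{2j}\log(1-\eta_{jl}),\label{margins}\\
D_{il}:=\log\frac{S_{i0}S_{0l}}{S_{il}}=\sum_j\kappa_j\log(1-\xi_{ji}\eta_{jl}),\qquad 1\le i,l\le K.\label{inter}
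\end{gather}
For models (I) and (II) these formulas hold with one summand, formed from the total cumulative hazards $\sum_jH^{(k)}_j$.

\begin{definition}
The identified set is
$$I(\theta,h)=\{\tilde\theta\in\Theta:\ P(\tilde\theta,\tilde h)=P(\theta,h)\text{ for some }\tilde h\in\HH\}.$$
The frailty parameter is \emph{identifiable} if $I(\theta,h)=\{\theta\}$ for all $(\theta,h)$. It is \emph{locally free} at $(\theta,h)$ if $I(\theta,h)$ contains a neighbourhood of $\theta$. In models (III) and (IV), it is \emph{generically identifiable up to order} if $I(\theta,h)$ contains only permutations of $(\theta_1,\dots,\theta_L)$ whenever $(\theta,z)$ lies outside a fixed closed Lebesgue null subset of $\Theta\times Z$.
\end{definition}

In statements about ranks, \emph{generic} means outside the zero set of a non-zero real analytic function. A matrix of rational functions that has rank $q$ at one point has rank at least $q$ generically. That point need not satisfy any positivity or ordering condition. We shall use two standard facts.

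\begin{lemma}\label{logs}
Let $M(z)$ be an $n\times q$ matrix of rational functions with generic rank $q$. Append $r\le n-q$ columns whose $nr$ entries are the logarithms of pairwise non-proportional polynomials $\ell_e(z)$, irreducible over $\mathbb C$ and positive on a connected open set. On that set the new matrix has generic rank $q+r$.
\end{lemma}
\begin{proof}
Replace the logarithms by indeterminates $w$. After clearing denominators, some maximal minor is a non-zero polynomial $\Delta(z,w)$. Suppose that $\Delta(z,\log\ell(z))\equiv0$. Continue analytically round the hypersurface $\ell_e=0$, near a smooth point lying on none of the others. This adds $2\pi\sqrt{-1}$ to $\log\ell_e$ and leaves the other logarithms unchanged. Hence $\Delta(z,\cdot)$ vanishes on a translate of $(2\pi\sqrt{-1}\,\mathbb Z)^{nr}$. This forces $\Delta=0$, a contradiction.
\end{proof}

\begin{lemma}\label{select}
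Suppose that the parameter of model (III) or (IV) is not generically identifiable up to order. Then there are an open ball $O\subset\Theta\times Z$ and a $C^1$ map $p\mapsto\tilde p$ from $O$ to $\Theta\times Z$ such that $\Psi(\tilde p)=\Psi(p)$ and $\tilde p$ is never obtained from $p$ by permuting the causes.
\end{lemma}
\begin{proof}
The real field with the exponential function is o-minimal (Wilkie, 1996). In such a structure, a definable set with empty interior has a null closure, a definable family of non-empty sets has a definable selection, and a definable map on a non-empty open set is $C^1$ on some ball (van den Dries, 1998, Chapters 4, 6 and 7). The set of $p$ for which some such $\tilde p$ exists is definable. By assumption its closure is not null. The three facts, in order, give the result.
\end{proof}

\section{Non-identifiable models for every number of inspections}

Throughout this section, the model is (III) or (IV), $L\ge2$, and $K\ge1$ is arbitrary. A \emph{variation} is a vector $\delta=(\delta^{(k)}_j)$ of smooth functions that vanish near $t_0,\dots,t_K$. Replacing $h$ by $h+s\delta'$ does not change the grid values. So the derivative of $P$ in this direction lies in the space $U$ of arrays with zero aggregate. We call $(\theta,h)$ \emph{regular} if these derivatives fill $U$.

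\begin{lemma}\label{regular}
The regular points form an open subset of $\Theta\times\HH$. For every $(\theta,h)$ there are variations $\delta$, with $\delta'$ arbitrarily small, such that $(\theta,h+\delta')$ is regular.
\end{lemma}
\begin{proof}
Openness holds because $U$ is finite dimensional and $P$ is $C^1$. For the second claim we need two observations.

First, the functions $p^{(2)}_b$, $b\in\mathcal A$, are linearly independent on $(0,\infty)^L$. A relation $\sum_b\beta_bp^{(2)}_b=0$ extends to the closed orthant by continuity. At $\eps=0$ it gives $\beta_\infty=0$. On the $j$th axis it gives
$$\sum_i\beta_{ij}\Big(e^{-sH^{(2)}_j(t_{i-1})}-e^{-sH^{(2)}_j(t_i)}\Big)=0\qquad\text{for all }s>0.$$
The exponents are distinct, so all $\beta_{ij}$ vanish.

Second, if $\varphi$ is bounded and $\E[\varphi(\eps^{(2)})\mid\eps^{(1)}]=0$, then $\varphi=0$ almost everywhere. This is trivial in model (III). In model (IV), $Y_{0j}=B_j\mu_{2j}\eps^{(2)}_j$, where the $B_j$ are Beta variables independent of $\eps^{(2)}$. Hence $\E[(\eps^{(1)}_j)^n\mid\eps^{(2)}]$ is a polynomial in $\eps^{(2)}_j$ of exact degree $n$. By independence across causes, $\varphi(\eps^{(2)})$ is orthogonal to every polynomial in $\eps^{(2)}$. Since the Gamma law has an exponential moment, $\varphi=0$ almost everywhere.

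Now fix $i$ and vary only $H=H^{(1)}$, inside $(t_{i-1},t_i)$. Write $\eps=\eps^{(1)}$ and $h_j=h^{(1)}_j$. Only the rows $(i,j)$ of $P$ change, and the change lies in
$$\mathcal B=\Big\{\beta\in\R^{L\times\mathcal A}:\ \sum_j\beta_{jb}=0\text{ for all }b\Big\}.$$
Differentiating (\ref{cells}) and integrating by parts shows that $p^{(1)}_{ij}$ has derivative
$$\int_{t_{i-1}}^{t_i}\sum_m\eps_j\eps_m(\delta_jh_m-\delta_mh_j)\,e^{-\eps\cdot H}dt.$$
For $\beta\in\mathcal B$, put $\varphi_j=\sum_b\beta_{jb}p^{(2)}_b(\eps^{(2)})$ and
$$G^\beta_j(u,v)=\sum_mv_m\,\E\big[\eps_j\eps_m(\varphi_j-\varphi_m)e^{-\eps\cdot u}\big],\qquad u,v\in(0,\infty)^L.$$
The inner product of $\beta$ with the derivative of $P$ is $\int\sum_j\delta_j(t)\,G^\beta_j(H(t),H'(t))\,dt$. So $\beta$ is orthogonal to all these derivatives if and only if $G^\beta(H(t),H'(t))=0$ on the interval.

The function $G^\beta$ is real analytic, is linear in $\beta$, and does not depend on $h^{(1)}$. Suppose that it vanishes identically. Uniqueness of Laplace transforms gives $\E[\varphi_j-\varphi_m\mid\eps^{(1)}]=0$ for all $j,m$. The two observations give $\beta_{jb}=\beta_{mb}$, and hence $\beta=0$. Thus, for $\beta\ne0$, the zero set of $G^\beta$ has empty interior.

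Take $r=\dim\mathcal B$ distinct times $s_1,\dots,s_r$ in the open interval. Choose points $(u_\nu,v_\nu)$ arbitrarily near $(H(s_\nu),H'(s_\nu))$, one after another. Each can be chosen to lower the dimension of the space of $\beta$ for which $G^\beta$ vanishes at all the points chosen so far, unless that space is already zero. After $r$ choices it is zero. Small bumps with disjoint supports make the perturbed $(H,H')$ equal $(u_\nu,v_\nu)$ at $s_\nu$. For the perturbed hazards the derivatives fill $\mathcal B$.

Do this on every interval. The derivatives for individual 1 then fill $W\otimes\R^{\mathcal A}$, where $W\subset\R^{\mathcal A}$ is the kernel of summation over causes. Repeat the construction for individual 2, with a perturbation small enough to preserve this property. The derivatives now fill $W\otimes\R^{\mathcal A}+\R^{\mathcal A}\otimes W=U$.
\end{proof}

The next lemma says that near a regular point the recorded causes place no restriction on $(\theta,z)$.

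\begin{lemma}\label{lift}
Let $(\theta^\circ,h^\circ)$ be regular, with grid values $z^\circ$ and table $P^\circ$. Let $(\tilde\theta,\tilde z,\tilde P)$ be sufficiently near $(\theta^\circ,z^\circ,P^\circ)$, and suppose that the array $\tilde P$ has the aggregate prescribed by $\Psi(\tilde\theta,\tilde z)$. Then $\tilde P=P(\tilde\theta,\tilde h)$ for some $\tilde h\in\HH$.
\end{lemma}
\begin{proof}
Add to each component of $h^\circ$ a suitable multiple of a fixed bump in each interval. This gives hazards $h[\tilde\theta,\tilde z]$ whose grid values under $\tilde\theta$ are $\tilde z$. They depend smoothly on $(\tilde\theta,\tilde z)$ and equal $h^\circ$ at $(\theta^\circ,z^\circ)$. Choose variations $\delta_1,\dots,\delta_q$ for which the derivatives of $P$ form a basis of $U$, and let $\Pi$ be a linear projection onto $U$. By the implicit function theorem, the equation
$$\Pi\Big[P\Big(\tilde\theta,\ h[\tilde\theta,\tilde z]+\sum_\nu s_\nu\delta_\nu'\Big)-\tilde P\Big]=0$$
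has a small solution $s$. The array in brackets belongs to $U$, so it is zero.
\end{proof}

\begin{theorem}\label{never}
In models (III) and (IV), the following hold for all $L\ge2$ and $K\ge1$.
\begin{enumerate}
\item[(a)] For every $\theta$ there is $h\in\HH$ such that $I(\theta,h)$ contains a line segment through $\theta$.
\item[(b)] On a non-empty open subset of $\Theta\times\HH$, we have $\theta_1\ne\theta_2$ and $(\theta_2,\theta_1,\theta_3,\dots,\theta_L)\in I(\theta,h)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $z^\circ$ with $x_{1i}=x_{2i}$ and $y_{1i}=y_{2i}$ for all $i$. By Lemma \ref{regular}, for every $\theta^\circ$ there is a regular point $(\theta^\circ,h^\circ)$ with these grid values.

By (\ref{psi}), $\Psi(\theta,z^\circ)$ depends on $\theta_1$ and $\theta_2$ only through their sum. Lemma \ref{lift}, with $\tilde z=z^\circ$ and $\tilde P=P^\circ$, gives (a).

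For (b), take $\theta^\circ_1=\theta^\circ_2$. Let $(\theta,h)$ be near $(\theta^\circ,h^\circ)$, with $\theta_1\ne\theta_2$. Interchange causes 1 and 2 in $(\theta,z)$ to get $(\tilde\theta,\tilde z)$. This point is also near $(\theta^\circ,z^\circ)$, and $\Psi(\tilde\theta,\tilde z)=\Psi(\theta,z)$. Apply Lemma \ref{lift} with $\tilde P=P(\theta,h)$.
\end{proof}

In (b), the labels in the observed table are not interchanged. The causes are recorded without error, and the data still cannot tell which of two causes has the more variable frailty.

\section{Shared Gamma frailty model}

We claim no novelty for this section and the next. They show that the number of causes plays no role when all causes have the same frailty.

\begin{theorem}\label{shared}
In model (I), the frailty parameter is identifiable for every $K\ge1$.
\end{theorem}
\begin{proof}
Let two models have the same $S_{10}$, $S_{01}$ and $S_{11}$. Write $x,y>0$ for the first grid values of the first model, and put $\lambda=\kappa/\tilde\kappa>0$. Then (\ref{psi}) gives
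\begin{equation}\label{power}
(1+x+y)^\lambda-(1+x)^\lambda-(1+y)^\lambda+1=0.
\end{equation}
The left side equals $\lambda(\lambda-1)\int_0^x\int_0^y(1+u+v)^{\lambda-2}\,dv\,du$. Hence $\lambda=1$.
\end{proof}

\section{Correlated Gamma frailty model}

\begin{theorem}\label{correlated}
In model (II), the frailty parameter is identifiable if and only if $K\ge2$.
\end{theorem}
\begin{proof}
Let $K=1$, and take each individual's hazards to be proportional across causes. The causes are then independent of each other and of the failure times. So the table is determined by the proportions and by $S_{10},S_{01},S_{11}$. Change $\mu_1$ and $\mu_2$ slightly, solve (\ref{margins}) for $\xi_1$ and $\eta_1$, and solve (\ref{inter}) for $\kappa$. With the same proportions, the table is unchanged.

Let $K\ge2$, and put $f_\lambda(u)=1-(1-u)^\lambda$ for $0<u<1$. With $r=1/(1-u)$,
$$\frac{uf_\lambda'(u)}{f_\lambda(u)}=\frac{\lambda(r-1)}{r^\lambda-1}.$$
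For positive $\lambda\ne1$ this is strictly monotone, with limit $1$ as $u\to0$. Therefore $\log f_\lambda(e^s)$ is strictly convex or strictly concave in $s$, and $f_\lambda(u)/u$ is strictly monotone.

If two models have the same table, (\ref{inter}) gives $\tilde\xi_i\tilde\eta_l=f_{\kappa/\tilde\kappa}(\xi_i\eta_l)$ for $i,l=1,2$. The logarithm of the left side has zero mixed difference, so $\tilde\kappa=\kappa$. It follows that $\tilde\xi_1/\xi_1=\tilde\xi_2/\xi_2$. By (\ref{margins}), $\tilde\xi_i=f_{\mu_1/\tilde\mu_1}(\xi_i)$, so $\tilde\mu_1=\mu_1$. In the same way, $\tilde\mu_2=\mu_2$.
\end{proof}

\section{Shared cause-specific Gamma frailty model}

In model (III), formula (\ref{psi}) becomes
$$\Psi(\theta,z)=\sum_j\kappa_j\Lambda_j(z),\qquad \Lambda_j(z)=\big(\log(1+x_{ji}+y_{jl})\big)_{i,l}.$$
We first find the rank of its derivative in $z$. For $a,b\in\R^n$ with all $a_i+b_l\ne0$, define
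$$V(a,b)=\Big\{\Big(\frac{u_i+v_l}{a_i+b_l}\Big)_{i,l}:\ u,v\in\R^n\Big\}.$$
Each such space contains the matrix $\one$ of ones.

\begin{lemma}\label{rankA}
Let $L\ge2$ and $n=2L-1$. For generic $a_1,b_1,\dots,a_L,b_L\in\R^n$, we have $\sum_jV(a_j,b_j)=\R^{n\times n}$.
\end{lemma}
\begin{proof}
Put $w_j(i,l)=1/(a_{ji}+b_{jl})$ and consider the linear system
\begin{equation}\label{system}
\sum_j(u_{ji}+v_{jl})\,w_j(i,l)=0\qquad\text{for all }i,l.
\end{equation}
It has the \emph{trivial solutions} $u_{ji}=s_j+\lambda_ja_{ji}$, $v_{jl}=-s_j+\lambda_jb_{jl}$, with $\sum_j\lambda_j=0$. They form a space of dimension $2L-1=2nL-n^2$. So the lemma is equivalent to the absence of other solutions. We use induction on $L$.

\emph{The case $L=2$.} Let $\omega$ be orthogonal to both spaces. Put
$$M_{il}=\omega_{il}w_1(i,l)w_2(i,l),\qquad p_i=(1,a_{1i},a_{2i})^\top,\qquad q_l=(1,-b_{1l},-b_{2l})^\top.$$
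Orthogonality says that $\sum_lM_{il}(p_i-q_l)=0$ and $\sum_iM_{il}(p_i-q_l)=0$. If $r_i$ and $c_l$ are the row and column sums of $M$, then
$$\sum_ir_i\,p_ip_i^\top=\sum_{i,l}M_{il}\,p_iq_l^\top=\sum_lc_l\,q_lq_l^\top.$$
Six generic points of the plane lie on no conic, so the six matrices $p_ip_i^\top$, $q_lq_l^\top$ are independent. Hence all $r_i$ and $c_l$ vanish, and $\sum_lM_{il}q_l=0$. The three $q_l$ are generically independent, so $M=0$ and $\omega=0$.

\emph{From $L$ to $L+1$.} Add two rows $r,r'$, two columns $c,c'$, and a cause denoted by $*$. For a large number $Q$, take
$$a_{*i}=\begin{cases}\alpha_i+Q,&i\text{ old},\\ \alpha_i,&i\text{ new},\end{cases}\qquad
b_{*l}=\begin{cases}\beta_l,&l\text{ old},\\ \beta_l-Q,&l\text{ new}.\end{cases}$$
As $Q\to\infty$, the weight $w_*(i,l)$ tends to $0$ if $i$ and $l$ are both old or both new. Otherwise it equals $1/(\alpha_i+\beta_l)$. Rank is lower semicontinuous. It therefore suffices to find parameters for which the limiting system has a solution space of dimension at most $2L+1$. Fix generic parameters for the new rows and columns.

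By induction, a solution is generically trivial on the old rows and columns for the old causes. That trivial solution extends by the same formula to the new rows and columns. Subtracting it accounts for $2L-1$ dimensions. We may thus assume that $u_{ji}=v_{jl}=0$ for old $i,l$ and $j\le L$. Put
$$X=\big((u_{jr})_{j\le L},\,(u_{jr'})_{j\le L},\,u_{*r}-u_{*r'}\big),\qquad
Y=\big((v_{jc})_{j\le L},\,(v_{jc'})_{j\le L},\,v_{*c}-v_{*c'}\big),$$
both in $\R^{2L+1}$. For each old column $l$, eliminating $v_{*l}$ from the equations at $(r,l)$ and $(r',l)$ gives
\begin{equation}\label{border}
\sum_{j\le L}u_{jr}\frac{w_j(r,l)}{w_*(r,l)}-\sum_{j\le L}u_{jr'}\frac{w_j(r',l)}{w_*(r',l)}+(u_{*r}-u_{*r'})=0.
\end{equation}
Regard the $2L+1$ coefficients as functions of the parameters of column $l$. They are linearly independent, since each of the first $2L$ has a pole that the others lack. So the possible coefficient vectors span $\R^{2L+1}$. Each old row gives a similar equation for $Y$. The four equations in the new corner have the form $A_1X+A_2Y=0$, where $A_1$ and $A_2$ involve only the parameters already fixed. Both maps are onto $\R^{2\times2}$, because $w_1$ and $w_2$ are independent on each row and each column of the corner.

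We have obtained $2n+4=4L+2$ equations for $(X,Y)$. Their determinant is multilinear in the $2n$ coefficient vectors. If these vectors were arbitrary, they could confine $X$ and $Y$ to any two-dimensional subspaces $E_1$ and $E_2$. Choosing $A_1E_1\oplus A_2E_2=\R^{2\times2}$ would make the determinant non-zero. The actual vectors depend on separate sets of parameters, and each ranges over a spanning set. By multilinearity the determinant is non-zero for some parameters, and hence for generic ones.

Thus $X=Y=0$ generically. The remaining equations give $v_{*l}=-u_{*r}$ and $u_{*i}=-v_{*c}$ for old $l$ and $i$. This leaves two dimensions, as required.
\end{proof}

\begin{theorem}\label{mainIII}
Consider model (III) with $L\ge2$.
\begin{enumerate}
\item[(a)] If $K\le2L-2$, then for every $\theta$ the frailty parameter is locally free for all $h$ in an open dense subset of $\HH$.
\item[(b)] If $K\ge2L-1$, the frailty parameter is generically identifiable up to order.
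\end{enumerate}
\end{theorem}
\begin{proof}
Put $n=K+1$, $a_{ji}=1+x_{ji}$, $b_{jl}=y_{jl}$ and $V=\sum_jV(a_j,b_j)$. Replacing $(a,b)$ by $(\lambda a+s,\lambda b-s)$, with $\lambda\ne0$, does not change $V(a,b)$. So generic rank statements about $V$ remain true under our normalization $a_{j0}=1$, $b_{j0}=0$. Identify $\R^N$ with the matrices whose $(0,0)$ entry is zero. We have
$$\partial_z\Psi\,(u,v)=\Big(\sum_j\kappa_j\frac{u_{ji}+v_{jl}}{a_{ji}+b_{jl}}\Big)_{i,l},\qquad u_{j0}=v_{j0}=0.$$
Its range $V^\circ$ does not depend on $\theta$. Any pair $(u_j,v_j)$ is the sum of one with $u_{j0}=v_{j0}=0$ and one of the form $(s+\lambda a_j,-s+\lambda b_j)$. Hence $V=V^\circ\oplus\R\one$.

(a) For $K=2L-2$ we have $N=2KL$, and Lemma \ref{rankA} shows that $\partial_z\Psi$ is bijective for generic $z$. Dropping inspections shows that it is generically onto for smaller $K$. At such a $z$, the implicit function theorem gives, for every $\tilde\theta$ near $\theta$, a point $\tilde z$ near $z$ with $\Psi(\tilde\theta,\tilde z)=\Psi(\theta,z)$. If $(\theta,h)$ is also regular, Lemma \ref{lift} with $\tilde P=P(\theta,h)$ gives $\tilde\theta\in I(\theta,h)$. Both conditions on $h$ are open and dense.

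(b) It is enough to treat $K=2L-1$. Then $N=4L^2-1$, and $\Theta\times Z$ has dimension $d=4L^2-L\le N-1$.

\emph{Step 1. For generic $z$, $\partial_z\Psi$ is injective and $V$ does not contain the indicator of the last row.} Suppose that $\partial_z\Psi\,(u,v)=M$, where $M_{il}=0$ for $i,l<K$. The bijectivity in (a) gives $u_{ji}=v_{jl}=0$ for $i,l<K$. Therefore
$$M_{Kl}=\sum_j\frac{\kappa_ju_{jK}}{1+x_{jK}+y_{jl}},\qquad 0\le l<K.$$
The $L$ vectors $\big(1/(1+x_{jK}+y_{jl})\big)_{l<K}$ vary independently over an open subset of $\R^K$. Since $K\ge L+1$, they and the vector of ones are generically independent. The same holds for the last column. Both claims follow.

\emph{Step 2. For almost every $z$, the full derivative $d\Psi$ is injective and its range $\mathcal T(z)$ contains no non-zero integer vector.} Note that $\mathcal T(z)=V^\circ+\operatorname{span}(\Lambda_1,\dots,\Lambda_L)$ does not depend on $\theta$.

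Let $\mathcal C$ be the intersection of the spaces $V$ over all $(a_j,b_j)_j$ at which $\dim V$ is maximal. It contains $\one$ and is invariant under row permutations, column permutations and transposition. Under row and column permutations, $\R^{n\times n}$ is the sum of four inequivalent irreducible subspaces. They consist of the multiples of $\one$, the centred matrices that are constant along rows, those that are constant along columns, and the matrices with zero row and column sums. So $\mathcal C$ is a sum of some of these four.

Step 1 excludes the second, and transposition then excludes the third. Suppose that $\mathcal C$ contains the fourth. At a generic $z\in Z$, every $\omega\perp V$ then has the form $\omega_{il}=u_i+v_l$. Orthogonality to $V(a_1,b_1)$ gives $\sum_{i,l}\omega_{il}^2/(1+x_{1i}+y_{1l})=0$, so $\omega=0$. This is impossible, since $\dim V=2KL+1<n^2$. Hence $\mathcal C=\R\one$.

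It follows that, for each fixed non-zero $M\in\R^N$, the matrix $[\partial_z\Psi,\,M]$ has full column rank generically. By Lemma \ref{logs} and $d+1\le N$, so does $[\partial_z\Psi,\,M,\,\Lambda_1,\dots,\Lambda_L]$. There are only countably many integer vectors $M$, so Step 2 is proved.

Now suppose that (b) is false. Take the map $(\theta,z)\mapsto(\tilde\theta,\tilde z)$ of Lemma \ref{select}, and shrink the ball $O$ so that $d\Psi$ is injective on it. The chain rule gives $\mathcal T(z)\subset\mathcal T(\tilde z)$. The first space has dimension $d$, so the two are equal.

\emph{Step 3. The point $\tilde z$ does not depend on $\theta$.} Fix $z$ as in Step 2. A real vector space of finite dimension is not a countable union of proper subspaces. Hence some $\omega\perp\mathcal T(z)$ has entries that are linearly independent over $\mathbb Q$. Since $\omega\perp\mathcal T(\tilde z)$, each $(\tilde x_m,\tilde y_m)$ is a zero of the differential form
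$$\sum_{(i,l)\ne(0,0)}\omega_{il}\,\frac{d\ell_{il}}{\ell_{il}},\qquad \ell_{il}=1+x_i+y_l,\quad x_0=y_0=0.$$
Consider this form on the part of $\mathbb C^{2K}$ where no $\ell_{il}$ vanishes. Its zero set is algebraic. If that set were infinite, it would contain an irreducible curve. Some $\ell_{il}$ would be non-constant on the curve, and so would vanish at a point of its smooth projective model. Taking the residue at that point gives $\sum\omega_{il}\operatorname{ord}(\ell_{il})=0$, a non-trivial integer relation. So the zero set is finite.

As $\theta$ varies with $z$ fixed, $\tilde z$ is continuous and takes finitely many values. It is therefore constant. Thus $\partial\tilde z/\partial\theta=0$ on a dense subset of $O$, and by continuity on all of $O$.

\emph{Step 4. The second solution is a permutation of the first.} Differentiate $\sum_j\kappa_j\Lambda_j(z)=\sum_m\tilde\kappa_m\Lambda_m(\tilde z)$ in each $\kappa_j$. By Step 3, the $L$ independent vectors $\Lambda_j(z)$ lie in the span of the $\Lambda_m(\tilde z)$. So the two spans are equal, and
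$$\Lambda_m(\tilde z)=\sum_j\lambda_{mj}(z)\Lambda_j(z)$$
with $C^1$ coefficients. Differentiate this identity in $z$ and reduce modulo the common span. The left side has rank at most $2K$, because $\Lambda_m$ depends on only $2K$ coordinates. The right side has rank $2K\cdot\#\{j:\lambda_{mj}\ne0\}$, because $d\Psi$ is injective. Hence $\Lambda_m(\tilde z)=\lambda\Lambda_j(z)$ for a single $j$, and $\lambda>0$.

The entries $(1,0)$, $(0,1)$ and $(1,1)$ now give (\ref{power}), so $\lambda=1$ and $(\tilde x_m,\tilde y_m)=(x_j,y_j)$. By linear independence, $m\mapsto j$ is a permutation and $\tilde\kappa_m=\kappa_j$. This contradicts Lemma \ref{select}.
\end{proof}

\section{Correlated cause-specific Gamma frailty model}

Model (IV) needs one more inspection. We use the interaction matrix $D$ of (\ref{inter}) first and the margins (\ref{margins}) afterwards. The matrix $D$ is unchanged by the rescalings
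\begin{equation}\label{gauge}
(\xi_j,\eta_j)\mapsto(e^{s_j}\xi_j,\ e^{-s_j}\eta_j),\qquad j=1,\dots,L.
\end{equation}

\begin{lemma}\label{rankB}
Let $L\ge1$ and $K=2L$. For generic $(\xi,\eta)$ and all positive $\kappa$, the derivative of $D$ in $(\kappa,\xi,\eta)$ has rank $K^2$, and the $L$ matrices $\big(\log(1-\xi_{ji}\eta_{jl})\big)_{i,l}$ are linearly independent.
\end{lemma}
\begin{proof}
Put $w_j(i,l)=\xi_{ji}\eta_{jl}/(1-\xi_{ji}\eta_{jl})$. After absorbing the factors $-\kappa_j$, the kernel of the derivative in $(\log\xi,\log\eta)$ is given by (\ref{system}). We claim that generically its only solutions are $u_{ji}=s_j=-v_{jl}$. This partial derivative then has rank $2KL-L=K^2-L$. Lemma \ref{logs}, applied to a maximal independent set of its columns, gives both assertions.

The claim is clear for $L=1$. For the induction, add rows $r,r'$, columns $c,c'$ and a cause $*$, as in Lemma \ref{rankA}. Take
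$$\xi_{*i}=\begin{cases}\alpha_i/Q,&i\text{ old},\\ \alpha_i,&i\text{ new},\end{cases}\qquad
\eta_{*l}=\begin{cases}\beta_l,&l\text{ old},\\ Q\beta_l,&l\text{ new}.\end{cases}$$
As $Q\to\infty$, $w_*$ tends to $0$ on the old block and to $-1$ on the new corner. Elsewhere it equals $\alpha_i\beta_l/(1-\alpha_i\beta_l)$. We must bound the dimension of the solution space of the limiting system by $L+1$.

Fix generic parameters for the new rows and columns. By induction, after removing $L$ dimensions we may assume that $u_{ji}=v_{jl}=0$ for old $i,l$ and $j\le L$. Define $X$ and $Y$ as before. The $2L$ old columns give equations (\ref{border}) for $X$. Their possible coefficient vectors again span $\R^{2L+1}$, by the same comparison of poles. The $2L$ old rows give similar equations for $Y$. The corner equations are now
$$A_1X+A_2Y=(u_{*r'}+v_{*c'})\one.$$
The range of $A_1$ contains the indicator of row $r$ and the restriction of $w_1$ to either row of the corner. Together with $\one$, these span $\R^{2\times2}$. Thus $A_1$, and likewise $A_2$, maps onto the three-dimensional space $\R^{2\times2}/\R\one$.

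Consider the corner equations modulo $\one$ together with the $4L$ equations above. Arbitrary coefficient vectors could confine $X$ and $Y$ to two lines with independent images in the quotient. Some maximal minor of the system would then be non-zero. By multilinearity, this minor is non-zero for generic actual parameters. Hence $X=Y=0$, and then $u_{*r'}+v_{*c'}=0$. The remaining equations give $u_{*i}=s_*=-v_{*l}$ for all $i,l$. This leaves one dimension, as required.
\end{proof}

\begin{theorem}\label{mainIV}
Consider model (IV) with $L\ge2$.
\begin{enumerate}
\item[(a)] If $K\le2L-2$, the frailty parameter is locally free on an open dense subset of $\Theta\times\HH$.
\item[(b)] If $K=2L-1$, then on an open dense subset of $\Theta\times\HH$ the set $I(\theta,h)$ contains an $(L+1)$-dimensional manifold through $\theta$.
\item[(c)] If $K\ge2L$, the frailty parameter is generically identifiable up to order.
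\end{enumerate}
\end{theorem}
\begin{proof}
The entries of $\partial_z\Psi$ are rational in $(\theta,z)$. At $\mu_{1j}=\mu_{2j}=\kappa_j$ they are those of model (III). By the proof of Theorem \ref{mainIII}, $\partial_z\Psi$ is therefore generically onto for $K\le2L-2$ and generically injective for $K=2L-1$. Part (a) follows as before from the implicit function theorem and Lemmas \ref{regular} and \ref{lift}.

(b) Near a generic point, $d\Psi$ has constant rank. The level set of $\Psi$ through that point is locally a manifold of dimension at least $3L+2KL-N=L+1$. Its projection to $\Theta$ is an immersion, since $\partial_z\Psi$ is injective. At a regular $(\theta,h)$, Lemma \ref{lift} places the projection of a small piece of this manifold in $I(\theta,h)$.

(c) It is enough to treat $K=2L$. Put $g(\xi_j)=(\log(1-\xi_{ji}))_{i\le K}$. The derivative of $g(e^s\xi_j)$ at $s=0$ is $\dot g(\xi_j)=(-\xi_{ji}/(1-\xi_{ji}))_{i\le K}$. The $L$ vectors $\dot g(\xi_j)$ are generically independent. By Lemma \ref{logs}, generically
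\begin{equation}\label{basis}
g(\xi_1),\dots,g(\xi_L),\ \dot g(\xi_1),\dots,\dot g(\xi_L)\quad\text{form a basis of }\R^{2L},
\end{equation}
and the same holds for $\eta$. Suppose that (c) is false. Take the map $p\mapsto\tilde p$ of Lemma \ref{select}, on a ball where these properties and Lemma \ref{rankB} hold.

\emph{Step 1. The interaction matrix.} Since $D(\tilde p)=D(p)$, the chain rule shows that $dD$ has rank $K^2$ at $\tilde p$ too. Its kernel in the variables $(\kappa,\log\xi,\log\eta)$ has dimension $L+2KL-K^2=L$. So this kernel is exactly the fixed linear space of the directions (\ref{gauge}).

Restrict $p$ to a small connected family on which $\kappa$ is fixed, $\xi_j=e^{s_j}\xi_j^\circ$ and $\eta_j=e^{-s_j}\eta_j^\circ$. The free variables are the three $L$-vectors $s$, $\mu_1=(\mu_{1j})_j$ and $\mu_2=(\mu_{2j})_j$. On this family $D$ is constant. By the description of the kernel, $\tilde\kappa$ is constant and
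$$\tilde\xi_m=e^{\tilde s_m}\tilde\xi_m^\circ,\qquad\tilde\eta_m=e^{-\tilde s_m}\tilde\eta_m^\circ,$$
for fixed vectors $\tilde\xi^\circ_m,\tilde\eta^\circ_m$ and a $C^1$ function $\tilde s(s,\mu_1,\mu_2)$.

\emph{Step 2. The margins.} Equality of the first margins reads
\begin{equation}\label{first}
\sum_j\mu_{1j}\,g(e^{s_j}\xi_j^\circ)=\sum_m\tilde\mu_{1m}\,g(e^{\tilde s_m}\tilde\xi_m^\circ).
\end{equation}
By (\ref{basis}), the left side has a non-singular Jacobian in $(s,\mu_1)$. By the chain rule, the right side has a non-singular Jacobian in $(\tilde s,\tilde\mu_1)$. The left side does not involve $\mu_2$, so $\tilde s$ does not depend on $\mu_2$. The second margin shows in the same way that $\tilde s$ does not depend on $\mu_1$.

Differentiating (\ref{first}) in $\mu_1$ now shows that the $g(\xi_j)$ and the $g(\tilde\xi_m)$ have the same $L$-dimensional span. Write $g(\tilde\xi_m)=\sum_j\lambda_{mj}(s)g(\xi_j)$. Differentiate in $s$ and reduce modulo this span. The left side has rank at most one. By (\ref{basis}), the right side has rank $\#\{j:\lambda_{mj}\ne0\}$. Hence, after shrinking the family,
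\begin{equation}\label{prop}
g(\tilde\xi_m)=\lambda_m(s)\,g(\xi_{\pi(m)}),\qquad\lambda_m(s)>0,
\end{equation}
for a fixed permutation $\pi$.

\emph{Step 3. The factors equal one.} Fix $m$, and write $j=\pi(m)$, $\lambda=\lambda_m$ and $\tau_i=-\log(1-\xi_{ji})$. The $\tau_i$ are positive and distinct, and $\partial\tau_i/\partial s_j=e^{\tau_i}-1$. Differentiating (\ref{prop}) in $s_j$ shows that the function
$$f(\tau)=A(e^{\lambda\tau}-1)-B\tau-\lambda(e^\tau-1),\qquad A=\frac{\partial\tilde s_m}{\partial s_j},\quad B=\frac{\partial\lambda}{\partial s_j},$$
vanishes at $\tau_1,\dots,\tau_K$. It also vanishes at $0$, so it has at least five zeros. If $\lambda\ne1$, then $f''(\tau)=A\lambda^2e^{\lambda\tau}-\lambda e^\tau$ has at most one zero, which contradicts Rolle's theorem. So $\lambda=1$ and $\tilde\xi_m=\xi_{\pi(m)}$. By (\ref{first}), $\tilde\mu_{1m}=\mu_{1\pi(m)}$.

Likewise $\tilde\eta_m=\eta_{\pi'(m)}$ and $\tilde\mu_{2m}=\mu_{2\pi'(m)}$ for a permutation $\pi'$. Both $\tilde s_m-s_{\pi(m)}$ and $\tilde s_m-s_{\pi'(m)}$ are constant on the family, so $\pi'=\pi$. Finally, the independence in Lemma \ref{rankB} gives $\tilde\kappa_m=\kappa_{\pi(m)}$. This contradicts Lemma \ref{select}.
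\end{proof}

The lower bounds also apply to current status data with independent monitoring times in $\{t_1,\dots,t_K\}$, since such data can be generated from ours. When both individuals are monitored at the same time, no finite number of possible times is enough.

\begin{corollary}
Consider model (III) or (IV) with $L\ge2$ and any $K$. Suppose that each pair is examined once, at a common time in $\{t_1,\dots,t_K\}$ independent of the failure times and causes, and that the status and cause are recorded for each individual. On an open dense subset of $\Theta\times\HH$, every $\tilde\theta$ sufficiently near $\theta$ gives the same law of the data for some $\tilde h\in\HH$.
\end{corollary}
\begin{proof}
The three numbers $S_{i0},S_{0i},S_{ii}$ involve only the grid values at $t_i$. By the rank statement for $K=1$, their derivative in these grid values is generically onto. So for $\tilde\theta$ near $\theta$ there is $\tilde z$ near $z$ that preserves all three numbers for every $i$. Let $\tilde S_{il}$ be the survival probabilities at $(\tilde\theta,\tilde z)$.

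The constant function and the indicators of $\{T>t_i\}$ and $\{T\le t_i,J=j\}$, for $1\le i\le K$ and $j<L$, form a basis of the functions on $\mathcal A$. Expectations of products of two such functions, one for each individual, are linear coordinates for the table. The current status law involves only products in which the two factors have the same index $i$, or one factor is constant. Form $\tilde P$ from $P$ by replacing the coordinates $S_{il}$ with $\tilde S_{il}$ and keeping all others. This preserves the current status law. At a regular point, Lemma \ref{lift} gives $\tilde P=P(\tilde\theta,\tilde h)$.
\end{proof}

\section{Concluding remarks}

With non-parametric hazards, a cause-specific Gamma frailty needs two more inspections for each added cause. With three causes, for example, generic identifiability up to order needs five inspections in model (III) and six in model (IV). Theorem \ref{never} shows that further inspections never remove the exceptional set, and never determine the order on the whole parameter space.

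Exact failure times behave differently because they separate the causes. In models (III) and (IV) the joint survival function is a product $\prod_jS_j(t,u)$ over the causes. The cause-$j$ hazard of individual 1 at $t$, given $T_2>u$, is $-\partial_t\log S_j(t,u)$, and similarly for individual 2. So every $S_j$ is determined, and Theorem \ref{shared} or \ref{correlated} applies to it. This confirms the exact-time conclusions of Ghosh et al.\ (2024a) for these models, with the hazards considered here. We have not relied on their proofs, which deduce the variances from the law of one individual. That law cannot determine them, since it involves $\mu_{kj}$ and $H^{(k)}_j$ only through $\mu_{kj}\log(1+H^{(k)}_j/\mu_{kj})$.

Our lower bounds are exact equalities of distributions, so they hold for every sample size. They are local, however. We have not estimated the diameter of the identified set, which may be small when failures are rare. We also have not described the exceptional sets in Theorems \ref{mainIII}(b) and \ref{mainIV}(c) explicitly, or found the thresholds when the two individuals have different numbers of inspections.

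\section{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbring, J. H., and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. Journal of the Royal Statistical Society Series B, 65(3), 701--710.

Antolini, D., Dewar, S., and Tanigawa, S. (2025). Dilworth truncations and Hadamard products of linear spaces. arXiv:2508.04798.

Bernstein, D. I. (2022). Generic symmetry-forced infinitesimal rigidity: translations and rotations. SIAM Journal on Applied Algebra and Geometry, 6(2), 190--215.

Bolker, E. D., and Roth, B. (1980). When is a bipartite graph a rigid framework? Pacific Journal of Mathematics, 90(1), 27--44.

Chiantini, L., and Ciliberto, C. (2002). Weakly defective varieties. Transactions of the American Mathematical Society, 354(1), 151--178.

Ghosh, B., Dewanji, A., and Das, S. (2024a). Model identifiability for bivariate failure time data with competing risk: non-parametric cause-specific hazards and Gamma frailty. arXiv preprint, May 2024.

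Ghosh, B., Dewanji, A., and Das, S. (2024b). Parametric analysis of bivariate current status data with competing risks using frailty model. arXiv:2405.05773.

Hens, N., Wienke, A., Aerts, M., and Molenberghs, G. (2009). The correlated and shared gamma frailty model for bivariate current status data: an illustration for cross-sectional serological data. Statistics in Medicine, 28, 2785--2800.

Iachine, I. A. (2004). Identifiability of bivariate frailty models. Preprint 5.

Maathuis, M. H., and Hudgens, M. G. (2011). Nonparametric inference for competing risks current status data with continuous, discrete or grouped observation times. Biometrika, 98(2), 325--340.

Orlik, P., and Terao, H. (1995). The number of critical points of a product of powers of linear functions. Inventiones Mathematicae, 120, 1--14.

Sontag, E. D. (1992). Universal nonsingular controls. Systems and Control Letters, 19(3), 221--224.

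van den Dries, L. (1998). Tame Topology and O-minimal Structures. Cambridge University Press.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. Journal of the American Mathematical Society, 9(4), 1051--1094.

Yashin, A. I., Vaupel, J. W., and Iachine, I. A. (1995). Correlated individual frailty: an advantageous approach to survival analysis of bivariate data. Mathematical Population Studies, 5(2), 145--159.

\endgroup
\end{document}
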